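\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\cB{\mathcal{B}}
\def\cJ{\mathcal{J}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\E{\mathbb{E}}
\def\hL{\widehat L}
\def\hLam{\widehat\Lambda}
\def\SA{\text{\normalfont SA-Regret}}

\title{The Optimal First-Order Regret for Changing Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order strongly-adaptive regret bound controls the regret on every time interval $I$ through the loss $L_I$ of the best decision on that interval.
Jun, Orabona, Wright, and Willett gave the first meta algorithm with such a bound, and later work reduced its logarithmic factors.
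This paper determines how far the bound can be improved.
For learning with $N$ experts, we prove lower and upper bounds whose leading terms agree, constants included, for all values of $L_I$.
Let $Q$ be the ratio of the best loss since time 1 to $L_I$.
For large $L_I$, the optimal regret is $\sqrt{2L_I\ln N}+\sqrt{L_I\ln Q}$ if $Q\le N^2$ and $\sqrt{2L_I\ln(N^2Q)}$ otherwise.
Hence the best constant in a bound of the form $\sqrt{cL_I\ln(NQ)}$ is $c=3$, whereas it is $2$ for static regret.
The upper bound comes from an anytime meta algorithm that keeps $O(\log t)$ runs of a black-box.
It improves the order of the known first-order bounds, and it is order-optimal for smooth convex losses as well.
\end{abstract}

\section{Introduction}

A learner in a changing environment should do well on every stretch of time, and especially well on a stretch where some decision is nearly perfect.
If a new rule starts to classify all incoming mail correctly, for example, a spam filter should adopt it after a few mistakes.
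On the other hand, a filter that follows every lucky streak loses a little each time, and over a long history these losses add up.
We compute the best possible compromise.

At each time $t$, the learner picks $\x_t$ from a convex set $\mathcal D$, observes a convex function $f_t:\mathcal D\to[0,1]$, and pays $f_t(\x_t)$.
Let $[A..B]:=\{A,\ldots,B\}$ and $[T]:=[1..T]$.
Given comparators $\mathcal W\subseteq\mathcal D$ and an interval $I=[I_1..I_2]$, define
\[
 L_I:=\min_{\w\in\mathcal W}\sum_{t\in I}f_t(\w),\qquad
 \SA(I):=\sum_{t\in I}f_t(\x_t)-L_I,\qquad
 Q_I:=\frac{1+L_{[I_2]}}{1+L_I}\;.
\]
The second quantity is the \emph{strongly-adaptive regret}~\cite{hazan09,daniely15}, and its value on $I=[T]$ is the \emph{static} regret.
The third compares the loss of the whole history with that of $I$; note that $1\le Q_I\le I_1$.
In learning with expert advice (LEA), $\mathcal D$ is the simplex over $N\ge2$ experts, $\mathcal W$ consists of its vertices, and $f_t$ is linear.

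A bound is \emph{first-order} if it scales with $L_I$ instead of $|I|$.
Jun et al.~\cite{jun17} showed that their meta algorithm CBCE adds only $O(\log(I_2)\sqrt{L_I}+\mathrm{polylog}(I_2))$ to the regret due to a black-box, while keeping $O(\log t)$ runs of it.
They pointed out that this is a factor $\sqrt{\log I_2}$ worse than what AdaNormalHedge.TV (ATV)~\cite{luo15} obtains for LEA with $t$ copies of each expert.
For online convex optimization (OCO) with smooth losses, Zhang et al.~\cite{zhang19} made the restarts depend on the observed losses and obtained $O(\sqrt{L_I\log L_I\log L_{[T]}})$.
Zhao et al.~\cite{zhao25} reached the same bound with one gradient per step; see~\cite{xie26} for a recent account.
Table~\ref{tab:orders} lists these results.
For bounds in terms of $|I|$, Aggarwal~\cite{aggarwal26} obtained $O(\sqrt{|I|(1+\log(T/|I|))})$ in OCO with known $T$, and showed with noisy gradients that the logarithm is needed if the static regret is to remain optimal.

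\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|}\hline
Result & Problem & SA-Regret order & Time factor\\\hline
CBCE~\cite{jun17} & any & $\log(I_2)\sqrt{L_I}$ & $\log t$\\
ATV~\cite{luo15} & LEA & $\sqrt{L_I\log I_1}$ & $t$\\
\cite{zhang19,zhao25} & smooth OCO & $\sqrt{L_I\log L_I\log L_{[T]}}$ & $\log t$\\\hline
Upper bound (Theorem~\ref{thm:meta}) & any & $\sqrt{L_I(1+\log Q_I)}$ & $\log t$\\
Lower bound (Section~\ref{sec:lower}) & LEA, smooth OCO & $\sqrt{L_I\log Q_I}$ & arbitrary\\\hline
\end{tabular}
\caption{First-order SA-Regret bounds. Additive logarithmic terms and the dependence on the problem (e.g., on $N$) are omitted.}
\label{tab:orders}
\end{table}

In this paper, we identify the optimal first-order SA-Regret of LEA as
\[
 \cR\big(L_I,\ \ln N,\ \tfrac12\ln Q_I\big)
\]
for an explicit function $\cR$ defined in Section~\ref{sec:function}.
Optimality is meant as follows.
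For each $\gamma>0$, one algorithm has regret at most $(1+\gamma)\cR$ on all intervals at once (Theorem~\ref{thm:lea}).
Conversely, every algorithm with static regret $O(\sqrt{1+L_{[T]}}\,\ln N)$ can be forced to suffer $(1-\gamma)\cR$, at any prescribed value of $L_I$ and under any prescribed limit on $Q_I$ (Theorem~\ref{thm:lower}).
Both statements hold up to terms that are $o(\cR)$ as $NQ_I\to\infty$, uniformly in $L_I$.

When $L_I$ is large compared with $\ln(NQ_I)$, the answer is
\begin{equation}\label{eq:intro}
 \cR\sim\begin{cases}
 \sqrt{2L_I\ln N}+\sqrt{L_I\ln Q_I}&\text{if }Q_I\le N^2,\\
 \sqrt{2L_I\ln(N^2Q_I)}&\text{if }Q_I\ge N^2.
 \end{cases}
\end{equation}
The learner has to find one of $N$ experts in one of about $Q_I$ positions, so the static theory suggests the value $\sqrt{2L_I\ln(NQ_I)}$.
This guess is correct when either logarithm dominates the other, but it is unattainable in between.
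The constant 2 must be replaced by 3, and the hardest case is $Q_I=\sqrt N$ (Corollary~\ref{cor:three}).
At the other extreme, if some expert is perfect on $I$ and $L_{[I_2]}\ge N$, the answer is $\log_2N+\frac12\log_2(1+L_{[I_2]})$.

Our algorithm also applies beyond LEA.
Given any black-box with static regret $\sqrt{AL_{[T]}}+A$, it achieves
\[
 \SA(I)=O\Big(\sqrt{L_I(A+\ln Q_I)}+A+\ln Q_I\Big)
\]
with the time factor of CBCE.
This removes the extra factor noted in~\cite{jun17}.
On an interval that carries a constant fraction of the loss so far, no logarithmic overhead remains.

We prove the lower bounds in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\section{A Regret Function for Changing Environments}
\label{sec:function}

We write $C$ for an absolute constant and $C_\gamma$ for a constant that depends only on its subscript; both may change from line to line.
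Let $[x]_+:=\max\{x,0\}$.
For $\beta,\sigma\in(0,1)$, define
\[
 u(\beta):=\frac{\beta}{\ln(1+\beta)},\qquad v(\sigma):=\frac1\sigma\ln\frac1{1-\sigma},\qquad u(0):=v(0):=1 .
\]
Both functions are increasing and equal $1+s/2+O(s^2)$ at small $s$.
We have $1+\beta/3\le u(\beta)\le1+\beta/2$ and $v(\sigma)\ge1+\sigma/2$.
For $\tau\le1/2$ we also have $v(\tau)\le1+\tau$, and so $u(\tau)v(\tau)\le1+2\tau$.
For $a,K,\Lambda\ge0$, let
\begin{equation}\label{eq:R}
 \cR(a,K,\Lambda):=\inf_{0<\beta\le\sigma<1}\ u(\beta)\Big(v(\sigma)\,a+\frac K\sigma+\frac\Lambda\beta\Big)-a\;.
\end{equation}
The case $\Lambda=0$, $K=\ln N$ is the classical regret bound of tuned Hedge against an expert with loss $a$~\cite{freund97,vovk98}.
In our algorithm, $\sigma$ will be the rate of Hedge, and $\beta$ the fraction of wealth bet on a fresh run of it.
The next lemma is proved in Section~\ref{sec:technical}.

\begin{lem}\label{lem:basic}
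The function $\cR$ is nondecreasing in each argument and positively homogeneous of degree one. Moreover:

\emph{(a)} $\frac12(\sqrt{aM}+M)\le\cR(a,K,\Lambda)\le4(\sqrt{aM}+M)$, where $M:=K+\Lambda$.

\emph{(b)} For $\gamma\in(0,1)$ and $x,y\ge0$,
\[
 \cR(a+x,K,\Lambda+y)\le(1+\gamma)\,\cR(a,K,\Lambda)+C_\gamma\big(x+y+\sqrt{ay}\big).
\]
\end{lem}

\paragraph{The Poisson Form.}
Let $D(x\|\mu):=x\ln(x/\mu)-x+\mu$ be the KL divergence between the Poisson distributions with means $x$ and $\mu$.
The lower bound uses the following dual description of $\cR$.

\begin{lem}\label{lem:dual}
Let $a,\Lambda\ge0$, $K>0$, and $b=a+\cR(a,K,\Lambda)$.
There are $\mu\in(a,b]$ and $z\in[0,\Lambda]$ such that $D(a\|\mu)=K+z$ and $D(b\|\mu)=\Lambda-z$.
\end{lem}
\begin{proof}
We construct $\mu,z,b$ that satisfy the two equations, and then identify $b$.
Let $\mu_0>a$ solve $D(a\|\mu_0)=K$.
If $D(2\mu_0-a\|\mu_0)\ge\Lambda$, take $\mu=\mu_0$, $z=0$, and $b\in[\mu,2\mu-a]$ with $D(b\|\mu)=\Lambda$.
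Otherwise, take $\mu>\mu_0$ with $D(a\|\mu)+D(2\mu-a\|\mu)=K+\Lambda$, and set $b=2\mu-a$ and $z=D(a\|\mu)-K$.

For $s>-1$ we have $D(x\|\mu)\ge x\ln(1+s)-s\mu$, with equality if $1+s=x/\mu$.
Using $(x,s)=(a,-\sigma)$ and $(x,s)=(b,\beta)$ gives
\[
 v(\sigma)a+\frac{K+z}\sigma\ge\mu,\qquad \mu+\frac{\Lambda-z}\beta\ge\frac b{u(\beta)} .
\]
Adding these, we get for $\beta\le\sigma$
\[
 v(\sigma)a+\frac K\sigma+\frac\Lambda\beta\ \ge\ \frac b{u(\beta)}+z\Big(\frac1\beta-\frac1\sigma\Big)\ \ge\ \frac b{u(\beta)} .
\]
Now take $\sigma=1-a/\mu$ and $\beta=b/\mu-1$.
Then $\beta\le\sigma$, and $\beta=\sigma$ if $z>0$, so equality holds throughout.
(If $\sigma=1$ then $a=0$, and if $\beta=0$ then $\Lambda=0$; in these cases equality is reached in the limit.)
Thus $\cR(a,K,\Lambda)=b-a$.
\end{proof}

\paragraph{Two Regimes.}
Suppose $a/M\to\infty$.
The objective in~\eqref{eq:R} is at least $a\sigma/2$, so by Lemma~\ref{lem:basic}(a) only $\sigma=O(\sqrt{M/a})$ matters.
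In this range the objective is $(1+o(1))\big(a(\beta+\sigma)/2+K/\sigma+\Lambda/\beta\big)$.
The unconstrained minimizer $\sigma=\sqrt{2K/a}$, $\beta=\sqrt{2\Lambda/a}$ satisfies $\beta\le\sigma$ if $\Lambda\le K$, and otherwise the minimum has $\beta=\sigma$.
Hence, uniformly in $K$ and $\Lambda$,
\begin{equation}\label{eq:gauss}
 \cR(a,K,\Lambda)\sim\begin{cases}\sqrt{2aK}+\sqrt{2a\Lambda}&\text{if }\Lambda\le K,\\ 2\sqrt{a(K+\Lambda)}&\text{if }\Lambda\ge K,\end{cases}
\end{equation}
which is~\eqref{eq:intro}.
For $a=0$, we have $D(0\|\mu)=\mu$ and $D(2\mu\|\mu)=(2\ln2-1)\mu$.
The proof of Lemma~\ref{lem:dual} then gives $\cR(0,K,\Lambda)=(K+\Lambda)/\ln2$ whenever $\Lambda\ge(2\ln2-1)K$.

\section{Rare Episodes Force Large Regret}
\label{sec:lower}

The lower bounds apply to any algorithm, regardless of its running time, that satisfies
\begin{equation}\label{eq:static}
 \SA([T])\le H\sqrt{1+L_{[T]}}\qquad\text{for all $T$ and all loss sequences,}
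\end{equation}
for some $H\ge1$.
They depend on $H$ only through $h:=1+\ln H$.
For a randomized algorithm, read its loss on a fixed sequence as its expected loss.
In LEA this amounts to replacing each decision by its mean.

\paragraph{Episodes.}
An \emph{episode} is a finite sequence of loss functions.
Suppose that a random episode offers no gain, on average, over a reference decision.
A learner that gains on certain rare episodes must then lose on some other episode, and the adversary can keep playing such episodes.
This averaging idea goes back to Cover~\cite{cover65}, and related arguments underlie the trade-offs in~\cite{evendar08,kapralov11,aggarwal26}.
The version below measures the cost of the repetitions in loss rather than in time.

\begin{lem}\label{lem:episode}
Assume~\eqref{eq:static}. Fix $\w_0\in\mathcal W$ and a distribution on countably many episodes.
Let $X$ and $Y$ be the losses of $\w_0$ and of the algorithm on a random episode, and suppose that $\E Y\ge\E X=\mu>0$ after every history.
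Let $\cE$ be a set of episodes, $\Delta>0$, and $0<\epsilon\le\min\{1,\Delta\Pr(\cE)/(2\mu)\}$.
Then there is a history on which $\w_0$ has loss at most $2H^2/\epsilon^2$, and after which some episode in $\cE$ has $Y>X-\Delta$.
\end{lem}
\begin{proof}
Start from the empty history.
Suppose that, after the current history, $Y\le X-\Delta$ on all of $\cE$. Then
\[
 \E[(Y-X)\mathbf 1_{\cE^c}]\ \ge\ \Delta\Pr(\cE)\ \ge\ \epsilon\,\E[X+\mu]\ >\ \epsilon\,\E[(X+\mu)\mathbf 1_{\cE^c}] .
\]
So some episode has $Y-X\ge\epsilon(X+\mu)$. Append it to the history and repeat.

Let $S$ be the sum of $X+\mu$ over the episodes appended so far.
The loss of $\w_0$ is at most $S$, and the static regret is at least $\epsilon S$.
By~\eqref{eq:static}, $\epsilon S\le H\sqrt{1+S}$, which implies $S\le2H^2/\epsilon^2$.
Each repetition adds at least $\mu$ to $S$, so the process stops, and it does so at a history with the required property.
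\end{proof}

\paragraph{Poisson Episodes for LEA.}
Our rare event has two parts: the reference expert is unusually bad, and some other expert is unusually good.
The $N-1$ other experts make the second part more likely, but they do not help with the first.
This asymmetry produces the two cases of~\eqref{eq:gauss}.

\begin{thm}\label{thm:lower}
\emph{(Lower bound for LEA)}
Consider an LEA algorithm for $N\ge2$ experts that satisfies~\eqref{eq:static}.
Let $\gamma\in(0,1)$, $0\le a\le L$, and $\Lambda:=\frac12\ln\frac{1+L}{1+a}$.
There are a loss sequence and an interval $I$ with $L_I=a$ and $L_{[I_2]}\le L$ such that
\[
 \SA(I)\ \ge\ (1-\gamma)\,\cR(a,\ln N,\Lambda)-C_\gamma\big(\sqrt{ah}+h\big).
\]
\end{thm}
\begin{proof}
Write $K=\ln N$, $M=K+\Lambda$, $\cR=\cR(a,K,\Lambda)$, and $\delta=\gamma/4$.
We work with slightly smaller parameters:
\[
 y:=\tfrac12\ln\frac{2^{19}H^2(1+M)}\delta,\quad a':=\big[a-\sqrt{a/\delta}\big]_+,\quad K':=(1-\delta)K,\quad \Lambda':=(1-\delta)[\Lambda-y]_+ .
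\]
Let $\cR'=\cR(a',K',\Lambda')$, $b=a'+\cR'$, and $\Delta=\sqrt{(1+b)/\delta}$.
Lemma~\ref{lem:dual} provides $0<\mu\le b$ and $z\in[0,\Lambda']$ with $D(a'\|\mu)=K'+z$ and $D(b\|\mu)=\Lambda'-z$.

\emph{The episode.}
Draw its length $\tau$ from the Poisson distribution with mean $N\mu$.
At each step, one uniformly random expert has loss 1 and the others have loss 0.
The total losses $X_1,\ldots,X_N$ of the experts are then independent Poisson variables with mean $\mu$.
Given $\tau$ and the past, the algorithm's loss at each step has mean $1/N$ and variance at most $1/N-1/N^2$.
Hence, after any history,
\begin{equation}\label{eq:moments}
 \E Y=\mu,\qquad \mathrm{Var}(Y)\le N\mu\Big(\frac1N-\frac1{N^2}\Big)+\mathrm{Var}(\tau/N)=\mu .
\end{equation}

\emph{The rare event.}
Let $G$ be a set that has probability at least $1-\delta$ under the Poisson distribution with mean $x$.
The data processing inequality gives $D(x\|\mu)\ge(1-\delta)\ln\frac1{\Pr(X_1\in G)}-\ln2$, and so
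\[
 \Pr(X_1\in G)\ge\tfrac14e^{-D(x\|\mu)/(1-\delta)} .
\]
By Chebyshev's inequality, this applies to $x=a'$ with $G=[0,a]$, and to $x=b$ with $G=[b-\Delta,b+\Delta]$.
In the first case we get $q:=\Pr(X_1\le a)\ge\frac1{4N}e^{-z/(1-\delta)}$. Therefore
\begin{equation}\label{eq:good}
 \Pr\Big(\min_{i\ge2}X_i\le a\Big)\ge\tfrac12\min\{1,(N-1)q\}\ge\tfrac1{16}e^{-z/(1-\delta)} .
\end{equation}
Let $\cE$ be the event that $\min_{i\ge2}X_i\le a$ and $|X_1-b|\le\Delta$. By independence,
\[
 \Pr(\cE)\ge\tfrac1{64}e^{-\Lambda'/(1-\delta)}=\tfrac1{64}e^{-[\Lambda-y]_+} .
\]

\emph{The sequence.}
We find a history followed by an episode with $\min_iX_i\le a$ and $Y\ge b-5\Delta$.
The interval $I$ consists of this episode and of further steps, with equal losses for all experts, that raise $L_I$ to exactly $a$.
These steps do not change the regret.

If $\Lambda\le y$, then $\Lambda'=z=0$ and $b=\mu$.
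By~\eqref{eq:moments}, $\Pr(Y<b-5\Delta)\le1/25$, which is less than the probability in~\eqref{eq:good}.
So the episode exists after the empty history, and $L_{[I_2]}=a\le L$.

If $\Lambda>y$, apply Lemma~\ref{lem:episode} with expert 1 as $\w_0$ and $\epsilon=e^{y-\Lambda}/(128\sqrt{1+b})$.
This $\epsilon$ is admissible because $\Delta/\mu\ge1/\sqrt{1+b}$.
We obtain an episode in $\cE$ with $Y>X_1-\Delta\ge b-2\Delta$.
Lemma~\ref{lem:basic}(a) gives $1+b\le6(1+a)(1+M)$, so the loss of expert 1 on $[I_2]$ is at most
\[
 \frac{2H^2}{\epsilon^2}+b+\Delta+a\ \le\ \frac{2^{18}H^2(1+M)}{\delta}\,(1+a)\,e^{2\Lambda-2y}\ =\ \frac{1+L}2\ \le\ L .
\]
The last step uses $L\ge1$, which follows from $\Lambda>y$.

\emph{The regret.}
In both cases, since $b\le a+\cR$,
\[
 \SA(I)\ge\cR'-(a-a')-5\Delta\ge\cR'-\delta\cR-C_\delta\sqrt{1+a} .
\]
Homogeneity and monotonicity give $\cR'\ge(1-\delta)\cR(a',K,[\Lambda-y]_+)$.
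By Lemma~\ref{lem:basic}(b),
\[
 \cR'\ge(1-2\delta)\cR-C_\delta\big(\sqrt a+y+\sqrt{ay}\big).
\]
For every $\kappa\in(0,1)$ we have $y\le\kappa M+C_{\delta,\kappa}h$.
Lemma~\ref{lem:basic}(a) then yields $y+\sqrt{ay}\le2\sqrt\kappa\,\cR+C_{\delta,\kappa}(h+\sqrt{ah})$.
With $\kappa$ small enough in terms of $\delta$, the regret is at least $(1-4\delta)\cR-C_\delta(\sqrt{ah}+h)$.
\end{proof}

\paragraph{Smooth Losses.}
First-order bounds for OCO assume that the losses are smooth and nonnegative on the whole space.
This excludes the linear losses above, so a separate instance is needed.

\begin{cor}\label{cor:smooth-lower}
\emph{(Lower bound for smooth OCO)}
Let $\mathcal D=\mathcal W=[-2,2]$, and let the losses be convex, nonnegative, and $1$-smooth on $\mathbb R$, with values in $[0,1]$ on $\mathcal D$.
Assume~\eqref{eq:static}, and let $a,L,\Lambda$ be as in Theorem~\ref{thm:lower} with $\Lambda\ge Ch$.
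Then some loss sequence has an interval $I$ with $L_I=a$, $L_{[I_2]}\le L$, and $\SA(I)=\Omega(\sqrt{a\Lambda}+\Lambda)$.
\end{cor}
\begin{proof}
Let $\phi(x)=x+3/2$ for $x\ge-1$ and $\phi(x)=(x+2)^2/2$ for $x\le-1$.
An episode consists of $n$ functions $\phi(\pm x)/4$ with independent uniform signs.
The decision $\w_0=0$ has loss $X=3n/8$, and $\E Y\ge X$ because $\phi(x)\ge x+3/2$ everywhere.
Let $\cE$ be the event that the signs sum to at least $s$.
On $\cE$, the decision $-1$ has loss at most $X-s/4$.
So Lemma~\ref{lem:episode} with $\Delta=s/8$ and $\epsilon=s\Pr(\cE)/(6n)$ yields an episode with regret at least $s/8$.

If $a<\Lambda$, take $s=n=\lfloor\Lambda/2\rfloor$. Then $\Pr(\cE)\ge e^{-\Lambda/2}$, and the decision $-2$ has no loss on $\cE$.
If $a\ge\Lambda$, take $n=\lfloor a\rfloor$ and $s=c\sqrt{n\Lambda}$ for a small absolute constant $c$.
The standard binomial estimate $\Pr(\cE)\ge C^{-1}e^{-Cs^2/n}$, valid for $0\le s\le n$, gives $\Pr(\cE)\ge e^{-\Lambda/2}/C$.
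In both cases the best loss on the episode is at most $a$, and we append constant functions to make it $a$.
The total loss of $\w_0$ is at most $CH^2(1+a)\Lambda e^{\Lambda}$.
This is at most $L=(1+a)e^{2\Lambda}-1$ once $\Lambda\ge Ch$.
\end{proof}

\section{Matching the Lower Bound by a Chain of Bets}
\label{sec:upper}

CBCE lets all black-box runs compete under one prior.
We arrange them in a chain instead.
Each run may overrule the combined decision of the longer runs, but only to the extent that it has earned wealth by betting against them.
Combining two algorithms at almost no cost relative to one of them is an idea of Even-Dar et al.~\cite{evendar08}; see also~\cite{sani14}.
Chaining such combiners across time scales is due to~\cite{kapralov11,daniely19}.
What we need in addition is a combiner whose guarantee has exactly the form of~\eqref{eq:R}.

\paragraph{Gates.}
A \emph{gate} has a betting fraction $\beta\in(0,1)$ and an initial wealth $W_1=e^{-\xi}$, where $\xi\ge1$.
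It mixes an incumbent, whose loss is $o_t\in[0,1]$, with a challenger, whose loss is $\ell_t\in[0,1]$:
\begin{equation}\label{eq:gate}
 \theta_t:=\min\{W_t,1\},\quad o'_t:=(1-\theta_t)o_t+\theta_t\ell_t,\quad W_{t+1}:=\min\{W_t+\beta(o_t-o'_t),\ u(\beta)\}.
\end{equation}
The weight $\theta_t$ is known before the losses are, and $0<W_t\le u(\beta)\le3/2$.

\begin{lem}\label{lem:gate}
\emph{(Regret of a gate)} For all $1\le s\le T$,
\[
 \text{\emph{(a)}}\ \ \sum_{t=s}^T(o'_t-o_t)\le\frac{W_s}\beta,\qquad\quad
 \text{\emph{(b)}}\ \ \sum_{t=1}^To'_t\le u(\beta)\Big(\sum_{t=1}^Tv(\beta\ell_t)\,\ell_t+\frac\xi\beta\Big).
\]
\end{lem}
\begin{proof}
Part (a) follows by summing $\beta(o'_t-o_t)\le W_t-W_{t+1}$.

For (b), write $u=u(\beta)$ and $\lambda=\beta/u=\ln(1+\beta)$.
The function $\Psi(W):=\ln W-W/u$ increases on $(0,u]$ and has its maximum at $u$. We claim that
\begin{equation}\label{eq:step}
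 \Psi(W_{t+1})-\Psi(W_t)\ge\lambda o'_t+\ln(1-\beta\ell_t).
\end{equation}
If $W_t\le1$, the wealth before capping is $W_t(1+\beta(o_t-\ell_t))$, and capping can only increase $\Psi$.
So the left side is at least $\ln(1+\beta(o_t-\ell_t))-\lambda(o_t-o'_t)$.
The claim follows from
\[
 1+\beta(o_t-\ell_t)\ge(1+\beta o_t)(1-\beta\ell_t)\ge e^{\lambda o_t}(1-\beta\ell_t).
\]
If $W_t>1$, then $o'_t=\ell_t$ and $W_t-\beta\ell_t\le W_{t+1}\le u$.
So the left side is at least $\ln(1-\beta\ell_t/W_t)+\lambda\ell_t$, which again gives the claim.

The sum over $t$ of the left side of~\eqref{eq:step} is at most $\ln u-1+\xi+e^{-1}\le\xi$.
Since $-\ln(1-\beta\ell)=\beta v(\beta\ell)\ell$, dividing by $\lambda$ proves (b).
\end{proof}

\paragraph{Intervals on the Loss Clock.}
Following~\cite{zhang19,zhao25}, we restart the black-box according to the loss incurred rather than the time elapsed.
Let $\widehat\ell_t$ be the output loss of the last gate in the chain, and let $\hL_I:=\sum_{t\in I}\widehat\ell_t$.
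The \emph{tick} of step $t$ is $c_t:=1+\lfloor\hL_{[t-1]}\rfloor$.
Fix an integer $g\ge4$.
We use the following intervals of ticks, which refine the geometric covering intervals of~\cite{daniely15}:
\[
 \cJ:=\big\{[i2^k..(i+r)2^k-1]\ :\ k\ge0,\ i\ge1,\ 1\le r\le2g\big\}.
\]
An interval $J=[J_1..J_2]\in\cJ$ is \emph{active} at step $t$ if $c_t\in J$.
Only $O(g^2(1+\log c_t))$ intervals are active at once, and $c_t\le t$.
Each $J$ has its own black-box run $\cB_J$ and its own gate, with parameters
\begin{equation}\label{eq:params}
 \xi_J:=1+\Big(\frac12+\frac1g\Big)\ln\frac{J_2}{|J|},\qquad \beta_J\ge\frac1{2\sqrt{|J|}} .
\end{equation}
We specify $\beta_J$ later.
Order $\cJ$ from longer to shorter intervals, breaking ties in a fixed way.
The resulting method is Algorithm~\ref{alg:chain}.
By convexity $f_t(\x_t)\le\widehat\ell_t$, so $\SA(I)\le\hL_I-L_I$.

\begin{algorithm}[t]
\begin{algorithmic}
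\FOR{$t=1,2,\ldots$}
 \STATE Start the run and the gate of each $J$ that is active for the first time.
 \STATE Obtain the decision $\x^J_t$ of $\cB_J$ for each active $J$. Let $F$ be the first active interval.
 \STATE Set $\x\leftarrow\x^F_t$. For each active $J$ in order, set $\x\leftarrow(1-\theta_{t,J})\x+\theta_{t,J}\x^J_t$.
 \STATE Play $\x_t\leftarrow\x$, observe $f_t$, and pass $f_t$ to the active runs.
 \STATE Set $o\leftarrow f_t(\x^F_t)$. For each active $J$ in order, update its gate by~\eqref{eq:gate} with incumbent loss $o$ and challenger loss $\ell_{t,J}:=f_t(\x^J_t)$, and replace $o$ by the output loss.
 \STATE Set $\widehat\ell_t\leftarrow o$.
\ENDFOR
\end{algorithmic}
\caption{Chain of Bets}
\label{alg:chain}
\end{algorithm}

The steps at which $J$ is active are consecutive, and we call an initial segment $P$ of them a \emph{prefix} of $J$.
Since $\widehat\ell_t\le1$, every prefix satisfies $\hL_P\le|J|+1$.

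The initial wealths $e^{-\xi_J}$ have an infinite sum, so they do not form a prior.
The next lemma shows that an exponent just above $1/2$ in~\eqref{eq:params} is nevertheless enough.

\begin{lem}\label{lem:prefix}
\emph{(Meta regret on a prefix)} For every $J\in\cJ$ and every prefix $P$ of $J$,
\[
 \hL_P\le u(\beta_J)\Big(\sum_{t\in P}v(\beta_J\ell_{t,J})\,\ell_{t,J}+\frac{\xi_J}{\beta_J}\Big)+C_g\sqrt{|J|}\;.
\]
\end{lem}
\begin{proof}
The loss $\widehat\ell_t$ is the output loss of the gate of $J$, plus the differences $o'_t-o_t$ of the active gates $J'$ that come after it.
Lemma~\ref{lem:gate}(b) bounds the sum of the former.
By Lemma~\ref{lem:gate}(a), each $J'$ adds at most $W/\beta_{J'}$, where $W$ is its wealth at its first active step in $P$.

Consider those $J'=[i2^k..(i+r)2^k-1]$ with given $k$ and $r$.
They satisfy $2^k\le|J'|\le|J|$ and $1/\beta_{J'}\le C_g2^{k/2}$.
At most $r$ of them meet $J$ and start before $J_1$, and these have $W\le3/2$.
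The others start inside $J$, so they have $W=e^{-\xi_{J'}}\le(r/i)^{1/2+1/g}$.
Here $i$ takes at most $2|J|/2^k$ distinct positive values.
Since $\sum_{i\le n}i^{-1/2-1/g}\le4n^{1/2-1/g}$, the pair $(k,r)$ contributes at most
\[
 C_g\,2^{k/2}\big(|J|/2^k\big)^{1/2-1/g}=C_g\sqrt{|J|}\,\big(2^k/|J|\big)^{1/g}.
\]
The sum over $r\le2g$ and $2^k\le|J|$ is at most $C_g\sqrt{|J|}$.
\end{proof}

\paragraph{Regret Decomposition.}
Any time interval consists of one large prefix and a remainder that is small when $g$ is large.

\begin{lem}\label{lem:partition}
Let $I$ be a time interval, $n:=1+\hL_I$, and $\hLam_I:=\frac12\ln\big((1+\hL_{[I_2]})/n\big)$.
Apart from steps whose losses $\widehat\ell_t$ sum to at most $2$, the interval $I$ is a disjoint union of finitely many (possibly zero) prefixes $P^{(0)},P^{(1)},\ldots$ of intervals $J^{(0)},J^{(1)},\ldots\in\cJ$ such that

\emph{(a)} $|J^{(j)}|\le(1+1/g)\,g^{-j}n$;

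\emph{(b)} $\xi_{J^{(0)}}\le3+(1+2/g)\hLam_I$;

\emph{(c)} $|J^{(j)}|\,(A+\xi_{J^{(j)}})\le Cg^{-j/2}\,n\,(A+\hLam_I)$ for every $A\ge1$.
\end{lem}
\begin{proof}
Discard the steps with tick $c_{I_1}$.
There remain $n_0=c_{I_2}-c_{I_1}$ ticks, where $n-3\le n_0\le n$.

Suppose that a range $[s..s']$ of $n_j\ge1$ ticks remains.
Let $k\ge0$ be least with $n_j\le2g2^k$.
Let $J^{(j)}$ start at the first multiple of $2^k$ that is at least $s$, and let its length be the least multiple of $2^k$ for which it contains $s'$.
If $k=0$, then $J^{(j)}=[s..s']$. Otherwise $2^k<n_j/g$.
In both cases $J^{(j)}\in\cJ$, its length is within $n_j/g$ of $n_j$, and it leaves $n_{j+1}<n_j/g$ ticks uncovered on its left.
Let $P^{(j)}$ be the steps of $I$ with ticks in $J^{(j)}\cap[s..s']$.
This is a prefix because $s>c_{I_1}$.
Continuing with the uncovered ticks proves (a).

Each $J=J^{(j)}$ has $J_1\le c_{I_2}\le ne^{2\hLam_I}$, and so $J_2/|J|\le1+ne^{2\hLam_I}/|J|$.
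If $n_0\ge1$, then $|J^{(0)}|\ge\frac34n_0\ge n/6$.
Thus $\xi_{J^{(0)}}\le1+\frac34\ln7+(1+2/g)\hLam_I$, which gives (b).
For (c), note that $x\ln(1+B/x)$ increases in $x$ for any $B>0$. By (a),
\[
 |J^{(j)}|\,(A+\xi_{J^{(j)}})\le2g^{-j}n\,\big(A+2+2\hLam_I+j\ln g\big),
\]
and it remains to use $1+j\ln g\le2g^{j/2}$.
\end{proof}

We first treat a general black-box. The meta algorithm needs to know neither $A$ nor the horizon.

\begin{thm}\label{thm:meta}
\emph{(SA-Regret with any black-box)}
Suppose that $\cB$ has static regret at most $\sqrt{AL_{[T]}}+A$ for all $T$ and all loss sequences, where $A\ge1$.
Run Algorithm~\ref{alg:chain} with $g=4$ and $\beta_J=\min\{1/2,\sqrt{\xi_J/|J|}\}$. Then, for every interval $I$,
\[
 \SA(I)\le C\Big(\sqrt{L_I(A+\ln Q_I)}+A+\ln Q_I\Big).
\]
\end{thm}
\begin{proof}
We claim that every prefix $P$ of an interval $J$ satisfies
\begin{equation}\label{eq:piece}
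 \hL_P-L_P\le C\sqrt{|J|(A+\xi_J)} .
\end{equation}
Since $\hL_P\le2|J|$, this is immediate if $L_P>2|J|$ or $A+\xi_J>|J|/4$.
Otherwise $\beta_J=\sqrt{\xi_J/|J|}$ and $\sum_{t\in P}\ell_{t,J}\le L_P+2\sqrt{A|J|}\le3|J|$.
Lemma~\ref{lem:prefix} gives $\hL_P\le(1+2\beta_J)\sum_{t\in P}\ell_{t,J}+2\xi_J/\beta_J+C\sqrt{|J|}$, and the claim follows.

Sum~\eqref{eq:piece} over the prefixes of Lemma~\ref{lem:partition}.
Using part (c) and $\sum_jL_{P^{(j)}}\le L_I$, we get
\begin{equation}\label{eq:self}
 \hL_I-L_I\le C\sqrt{(1+\hL_I)(A+\hLam_I)} .
\end{equation}
Since $\hLam_{[I_2]}=0$, applying~\eqref{eq:self} to $[I_2]$ shows that $1+\hL_{[I_2]}\le CA(1+L_{[I_2]})$.
We may assume $\hL_I\ge L_I$, and then
\begin{equation}\label{eq:hatlam}
 \hLam_I\le\tfrac12\ln Q_I+\tfrac12\ln(CA).
\end{equation}
Substituting this into~\eqref{eq:self} and solving the quadratic inequality for $\hL_I-L_I$ completes the proof.
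\end{proof}

\begin{cor}\label{cor:smooth-upper}
\emph{(SA-Regret for smooth OCO)}
Let $\mathcal D\subset\mathbb R^d$ be closed with diameter $B$, and let each $f_t$ also be nonnegative and $S$-smooth on $\mathbb R^d$.
With adaptive online gradient descent as the black-box, Theorem~\ref{thm:meta} holds with $A=\max\{1,4SB^2\}$.
\end{cor}
\begin{proof}
This black-box has static regret at most $B\sqrt{2\sum_t\|\nabla f_t(\x_t)\|^2}$, and $\|\nabla f_t\|^2\le2Sf_t$; see~\cite{orabona19}.
Its total loss $Z$ thus satisfies $Z-L_{[T]}\le\sqrt{AZ}$, which implies $Z-L_{[T]}\le\sqrt{AL_{[T]}}+A$.
\end{proof}

By Corollary~\ref{cor:smooth-lower}, both $\sqrt{L_I\ln Q_I}$ and the additive $\ln Q_I$ are necessary here.

\paragraph{The Sharp Bound for LEA.}
Let $K=\ln N$.
We take $\cB_J$ to be Hedge~\cite{freund97} with a rate $\sigma_J\in[\beta_J,1)$, which gives weight $(1-\sigma_J)^x$ to an expert whose loss since the start of the run is $x$.
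At step $t$, the total weight is multiplied by at most $1-\sigma_J\ell_{t,J}$.
So on a prefix $P$ we have $(1-\sigma_J)^{L_P}\le N\prod_{t\in P}(1-\sigma_J\ell_{t,J})$, and hence
\begin{equation}\label{eq:hedge}
 \sum_{t\in P}v(\beta_J\ell_{t,J})\,\ell_{t,J}\ \le\ \sum_{t\in P}v(\sigma_J\ell_{t,J})\,\ell_{t,J}\ \le\ v(\sigma_J)L_P+\frac K{\sigma_J} .
\end{equation}
The first inequality is the source of the constraint $\beta\le\sigma$ in~\eqref{eq:R}.

The loss $L_P$ is unknown when $J$ starts, but the learner's own loss on $P$ is at most $|J|+1$.
We therefore tune in terms of the learner's loss. Define
\[
 \rho_{\beta,\sigma}(b,\xi):=\Big(1-\frac1{u(\beta)v(\sigma)}\Big)b+\frac1{v(\sigma)}\Big(\frac K\sigma+\frac\xi\beta\Big),\qquad
 \rho:=\inf_{0<\beta\le\sigma<1}\rho_{\beta,\sigma},
\]
so that
\begin{equation}\label{eq:equiv}
 b-a\le\rho_{\beta,\sigma}(b,\xi)\iff b\le u(\beta)\big(v(\sigma)a+K/\sigma+\xi/\beta\big).
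\end{equation}
The function $\rho$ is nondecreasing in both arguments.
It satisfies $\rho(b+1,\xi)\le\rho(b,\xi)+1$, and $\rho(sb,\xi)\le s\rho(b,\xi)$ for $s\ge1$. Moreover,
\begin{equation}\label{eq:rho}
 \rho(b,\xi)\le3\sqrt{b(K+\xi)} .
\end{equation}
To see this, take $\beta=\sigma=\sqrt{(K+\xi)/b}$ if this is at most $1/2$, and let $\beta=\sigma\to1$ otherwise.

To define $(\beta_J,\sigma_J)$, take a pair that attains $\rho(|J|,\xi_J)$ within $1$, and raise each coordinate to $\tau=1/(2\sqrt{|J|})$ if it is smaller.
Raising multiplies $uv$ by at most $1+2\tau$ and does not increase the second term of $\rho_{\beta,\sigma}$. Hence
\begin{equation}\label{eq:tuned}
 \rho_{\beta_J,\sigma_J}(|J|,\xi_J)\le\rho(|J|,\xi_J)+1+\sqrt{|J|} .
\end{equation}
This tuning depends only on $N$, $g$, and $J$.

\begin{thm}\label{thm:lea}
\emph{(SA-Regret for LEA)}
For every $\gamma\in(0,1)$ there is $g$ such that Algorithm~\ref{alg:chain}, with these runs and parameters, satisfies for all $N\ge2$, all loss sequences, and all intervals $I$
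\[
 \SA(I)\le(1+\gamma)\,\cR\big(L_I,\ln N,\tfrac12\ln Q_I\big)+C_\gamma\sqrt{1+L_I}\;.
\]
\end{thm}
\begin{proof}
Let $P$ be a prefix of $J$, and let $b'=\hL_P-C_g\sqrt{|J|}$ with the constant $C_g\ge1$ of Lemma~\ref{lem:prefix}. Then $b'\le|J|$.
Lemma~\ref{lem:prefix}, \eqref{eq:hedge}, and~\eqref{eq:equiv} give $b'-L_P\le\rho_{\beta_J,\sigma_J}(b',\xi_J)\le\rho_{\beta_J,\sigma_J}(|J|,\xi_J)$.
By~\eqref{eq:tuned},
\begin{equation}\label{eq:sharp-piece}
 \hL_P-L_P\le\rho(|J|,\xi_J)+C_g\sqrt{|J|} .
\end{equation}
In view of~\eqref{eq:rho}, this implies~\eqref{eq:piece} with $A=1+K$ and with $C_g$ in place of $C$.
So~\eqref{eq:self} and~\eqref{eq:hatlam} hold with the same changes.

Now write $a=L_I$, $b=\hL_I$, $\Lambda=\frac12\ln Q_I$, $M=K+\Lambda$, and $\cR=\cR(a,K,\Lambda)$.
We may assume that $R:=b-a\ge0$.
By~\eqref{eq:hatlam}, $\hLam_I\le\Lambda+K/g+C_g$.
Lemma~\ref{lem:partition}(b) then gives $\xi_{J^{(0)}}\le\Lambda+y$, where $y:=2M/g+C_g$.

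We sum~\eqref{eq:sharp-piece} over the prefixes of Lemma~\ref{lem:partition}. For the first one,
\[
 \rho\big(|J^{(0)}|,\xi_{J^{(0)}}\big)\le\Big(1+\frac1g\Big)\rho(1+b,\Lambda+y)\le\rho(b,\Lambda+y)+1+\frac3g\sqrt{(1+b)(M+y)} .
\]
By~\eqref{eq:rho} and Lemma~\ref{lem:partition}(c), the other $\rho$ terms add up to at most $Cg^{-1/4}\sqrt{(1+b)(1+K+\hLam_I)}$.
By Lemma~\ref{lem:partition}(a), the terms $C_g\sqrt{|J^{(j)}|}$ add up to at most $C_g\sqrt{1+b}$. Altogether,
\[
 b-a\le\rho(b,\Lambda+y)+x,\qquad\text{where }\ x:=Cg^{-1/4}\sqrt{(1+b)M}+C_g\sqrt{1+b} .
\]
Thus the left side of~\eqref{eq:equiv} holds for every pair $(\beta,\sigma)$, with $a+x$ in place of $a$ and $\xi=\Lambda+y$.
Taking the infimum of the right side and applying Lemma~\ref{lem:basic}(b) with $\delta=\gamma/4$, we get
\[
 R\le x+\cR(a+x,K,\Lambda+y)\le(1+\delta)\cR+C_\delta\big(x+y+\sqrt{ay}\big).
\]
Since $M\ge\ln2$, Lemma~\ref{lem:basic}(a) gives $\sqrt{(1+b)M}\le\sqrt M+\sqrt{aM}+\sqrt{RM}\le C\cR+R$.
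It also gives $y+\sqrt{ay}\le Cg^{-1/2}\cR+C_g\sqrt{1+a}$.
Finally, $C_g\sqrt{1+b}\le g^{-1/4}R+C'_g\sqrt{1+a}$. Hence
\[
 x+y+\sqrt{ay}\le Cg^{-1/4}(\cR+R)+C_g\sqrt{1+a} .
\]
Choose $g$ so that $C_\delta Cg^{-1/4}\le\delta$.
Then $(1-\delta)R\le(1+2\delta)\cR+C_\gamma\sqrt{1+a}$, and $(1+2\delta)/(1-\delta)\le1+\gamma$.
\end{proof}

This algorithm satisfies~\eqref{eq:static} with $H=C_\gamma\ln N$.
For such $H$, Lemma~\ref{lem:basic}(a) shows that the error terms in Theorems~\ref{thm:lower} and~\ref{thm:lea} are $o(\cR)$ as $\ln N+\Lambda\to\infty$.
The two theorems therefore match as claimed in the introduction.

\begin{cor}\label{cor:three}
\emph{(The best constant is 3)}
Consider the requirement that, for all loss sequences and intervals,
\[
 \SA(I)\le\sqrt{c\,L_I\ln(NQ_I)}+C_c\big(\sqrt{L_I}+\ln(NQ_I)\big),
\]
where $C_c$ does not depend on $N$.
If $c>3$, it can be met for all $N\ge2$.
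If $c<3$, it cannot be met for large $N$, whatever $C_c$ is.
\end{cor}
\begin{proof}
The right side of~\eqref{eq:gauss} is at most $\sqrt{3a(K+2\Lambda)}$.
For $\Lambda\le K$ this is the Cauchy-Schwarz inequality, with equality at $\Lambda=K/4$.
For $\Lambda\ge K$ it follows from $4(K+\Lambda)\le3(K+2\Lambda)$.
When $a=O(M)$, Lemma~\ref{lem:basic}(a) gives $\cR=O(M)$.
So $\cR\le(1+\gamma)\sqrt{3a(K+2\Lambda)}+C_\gamma M$ in all cases, and Theorem~\ref{thm:lea} proves the first statement.

Conversely, the requirement implies~\eqref{eq:static} with $H=O(\ln N)$.
Apply Theorem~\ref{thm:lower} with $a=\ln^2N$ and $1+L=(1+a)\sqrt N$.
By~\eqref{eq:gauss}, it gives an interval with $L_I=a$, $Q_I\le\sqrt N$, and regret at least $(1-\gamma-o(1))\sqrt{3a\ln(N^{3/2})}$.
The requirement allows only $(1+o(1))\sqrt{ca\ln(N^{3/2})}$, a contradiction for small $\gamma$.
\end{proof}

\paragraph{Discussion.}
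The usual analysis of a meta algorithm adds the meta regret to the black-box regret.
With the optimal value of each, this gives $\sqrt{2aK}+2\sqrt{a\Lambda}$, which exceeds~\eqref{eq:gauss}.
The two worst cases cannot occur together.
Hedge has large regret when its losses $\ell_{t,J}$ are small, and then the factors $v(\beta_J\ell_{t,J})$ in Lemma~\ref{lem:prefix} are close to 1.
Inequality~\eqref{eq:hedge} keeps track of this.

Theorem~\ref{thm:meta} also yields a first-order bound on the $m$-shift regret that does not depend on the horizon; see Section~\ref{sec:shift}.

\section{Future Work}

Our bounds determine the leading term of the regret, and we have made no attempt to keep $g$ and $C_\gamma$ small.
Finding the next term, and a version of the chain with constants suited to practice, remains open.
For smooth OCO we have determined the order but not the leading constant.
It would also be interesting to remove the term $\ln(m+1)$ in Section~\ref{sec:shift}, as Pasteris et al.~\cite{pasteris24} do for bounds in terms of time, while keeping the optimal SA-Regret.

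\section{Appendix}

\subsection{A First-Order Bound on the $m$-Shift Regret}
\label{sec:shift}

Consider a comparator sequence that changes $m$ times in $[T]$ and has total loss $L^*$.
Let $I^{(0)},\ldots,I^{(m)}$ be the intervals on which it is constant.
In the setting of Theorem~\ref{thm:meta}, put $n_j=1+\hL_{I^{(j)}}$ and $n=\sum_jn_j=m+1+\hL_{[T]}$.
Then $\hLam_{I^{(j)}}\le\ln(n/n_j)$.
By~\eqref{eq:self}, the Cauchy-Schwarz inequality, and the bound $\ln(m+1)$ on the entropy of $(n_j/n)_j$,
\[
 \hL_{[T]}-L^*\le C\sum_{j=0}^m\sqrt{n_j\big(A+\ln(n/n_j)\big)}\le C\sqrt{nA'},\qquad A':=(m+1)\big(A+\ln(m+1)\big).
\]
Solving for $\hL_{[T]}$ shows that the regret is $O(\sqrt{A'L^*}+A')$, with no knowledge of $m$, $T$, or $L^*$.

\subsection{Technical Results}
\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The objective in~\eqref{eq:R} equals $(uv-1)a+uK/\sigma+u\Lambda/\beta$.
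It is linear in $(a,K,\Lambda)$ with nonnegative coefficients, which gives monotonicity and homogeneity.

(a) The objective is at least $M$.
It is also at least $a(\beta+\sigma)/3+K/\sigma+\Lambda/\beta\ge\sqrt{aK}+\sqrt{a\Lambda}\ge\sqrt{aM}$.
For the upper bound, take $\beta=\sigma=\tau:=\min\{1/2,\sqrt{M/a}\}$, or let $\tau\to0$ if $M=0$.
The objective is then at most $2\tau a+\frac54M/\tau\le4(\sqrt{aM}+M)$.

(b) By monotonicity it suffices to treat $y>0$.
Let $\kappa=\gamma/3$ and $\tau=\min\{\kappa,\sqrt{y/a}\}$.
Given a pair $\beta\le\sigma$, project both coordinates onto $[\tau,1-\kappa]$; this preserves their order.
Each of $u$ and $v$ grows by a factor of at most $1+\tau$, and each of $1/\beta$ and $1/\sigma$ by a factor of at most $1/(1-\kappa)$.
Both $(1+\kappa)^2$ and $(1+\kappa)/(1-\kappa)$ are at most $1+\gamma$.
So the new objective at $(a,K,\Lambda)$ is at most $1+\gamma$ times the old one, plus $3\tau a\le3\sqrt{ay}$.
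At the projected pair, adding $x$ to $a$ costs at most $2v(1-\kappa)x$.
Adding $y$ to $\Lambda$ costs at most $2y/\tau\le2y/\kappa+2\sqrt{ay}$.
Taking the infimum over the original pair completes the proof.
\end{proof}

\end{document}
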